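\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A Pseudo-Polynomial Bicriteria Approximation Scheme for\\ Weighted Throughput with an Active-Time Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ preemptible jobs with time windows, processing times and weights, and a machine that processes up to $m$ jobs per time slot. The goal is to complete jobs of maximum total weight while activating at most $K$ slots. Albers and van der Heijden gave an $\Omega(1/\log K)$-approximation for $m=\infty$. To our knowledge, no approximation was known for general windows and finite $m$.

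For every fixed $\eps>0$, arbitrary windows and arbitrary $m$, we obtain a $(1-\eps)$-fraction of the optimum for budget $K$ using at most $(1+\eps)K$ slots. Within the budget $K$ we obtain the ratio $1/2-\eps$, and the ratio $1-\eps$ if all processing times are at most $\delta K$ for a constant $\delta=\delta(\eps)>0$. The algorithms are deterministic and run in time polynomial in the input size and the numeric value of $K$.

The additional slots cannot be avoided in general. Even for $m=\infty$, unit weights and polynomially bounded $K$, there is no PTAS unless $\mathrm P=\mathrm{NP}$, and assuming the Unique Games Conjecture it is NP-hard to achieve any constant ratio above $2/3$.
\end{abstract}

\section{Introduction}
A machine that serves several jobs at once often costs about the same whether it is lightly or fully loaded. The active-time model of Chang, Gabow and Khuller \cite{CGK} therefore charges for every time slot in which the machine is on. If only a limited number of slots can be paid for, the scheduler must decide both when to switch the machine on and which jobs to serve.

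Formally, we are given jobs $J=\{1,\dots,n\}$, a capacity $m$ and a budget $K$. Job $j$ has a window $W_j=\{r_j,\dots,d_j\}$ of integer time slots, an integer processing time $p_j\ge1$ and a weight $w_j\ge0$. A schedule assigns at most $m$ jobs to each slot, and a slot is \emph{active} if it receives a job. Job $j$ is \emph{completed} if it is assigned to $p_j$ distinct slots of $W_j$. We write $\OPT(K)$, or just $\OPT$, for the maximum weight that can be completed with at most $K$ active slots.

Minimizing the active time needed to complete all jobs is NP-hard \cite{SP}. It has a $2$-approximation \cite{CKM}, and a $9/5$-approximation for laminar windows \cite{Cao}. The budgeted problem was solved for unit jobs in \cite{CGK} and proposed as a research direction by Chau and Li \cite{CL}. Albers and van der Heijden \cite{AH} began its study for arbitrary processing times. For $m=\infty$ they proved NP-hardness, excluded an FPTAS, gave a pseudo-polynomial $\Omega(1/\log K)$-approximation, and asked whether this ratio can be improved. For finite $m$ they gave exact algorithms running in time $(nK)^{O(m)}$ on proper windows and $f(K,m)\,n^{O(1)}$ on laminar windows. The approximability of the full problem, with general windows and finite $m$, remained open.

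As in \cite{AH}, our running times are polynomial in the numeric value of $K$. We suppress factors polynomial in the input length. We assume $m\le n$ and $p_j\le\min\{K,|W_j|\}$, and that schedules process only jobs that they complete. The window endpoints divide time into fewer than $2n$ intervals on which the set of available jobs is constant. Keeping at most $K$ slots of each does not change $\OPT$. Hence we assume that the slots are $1,\dots,T$ with $T\le2nK$.

\subsection{Related work}
\subsubsection{Throughput without a budget}
For $K=T$ the problem is preemptive weighted throughput with migration on $m$ identical machines. Lawler \cite{Law} gave a pseudo-polynomial dynamic program for $m=1$. For arbitrary $m$, Megow and Zondervan \cite{MZ} obtain the ratio $1-e^{-1/2}-\eps$ in time polynomial in the binary input size. Section~\ref{sec:small} uses the priority exchange of Kalyanasundaram and Pruhs \cite{KP}. This exchange also underlies the bound on split jobs in \cite{AH} and the separators in \cite{MZ}. The effect of reducing laxities on the number of machines was studied in \cite{CMS,IMPS}, and Lemma~\ref{lem:perturb} is a statement of this kind. For non-preemptive jobs, ratios tending to $1$ as $m$ grows are due to Im, Li and Moseley \cite{ILM}.

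\subsubsection{Pricing on paths}
For $m=\infty$, a job is a lower bound on the number of active slots in an interval. This resembles the highway problem and the maximum feasible subsystem problem for interval matrices. Grandoni and Rothvo\ss{} \cite{GR} approximate these problems by guessing a random dissection that is balanced with respect to the unknown optimum. We use their idea in Section~\ref{sec:scheme}. In their setting the intervals do not compete for capacity, and this competition is our main difficulty.

\subsubsection{Ordering problems}
Guruswami et al.\ \cite{GHMRC} showed under the Unique Games Conjecture (UGC) that the ratio $1/2$ is optimal for maximum acyclic subgraph. Our reduction starts from their result. It combines the encoding of arcs as jobs from \cite{AH} with a multi-scale acyclic graph in the spirit of \cite{CMM,GHMRC}. A proof of the UGC has been announced \cite{UG}. We keep it as an explicit assumption.

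\subsection{Our contributions}
All results in the following table are for general windows. For fixed $\eps$, the first three algorithms run in time polynomial in $n$ and $K$, with $m$ part of the input.
\begin{center}
\begin{tabular}{llll}
\hline
Capacity & Active slots & Result & \\
\hline
arbitrary & $(1+\eps)K$ & weight at least $(1-\eps)\OPT(K)$ & Theorem~\ref{thm:scheme}\\
arbitrary & $K$ & ratio $1/2-\eps$ & Theorem~\ref{thm:budget}\\
arbitrary & $K$ & ratio $1-\eps$ if all $p_j\le\delta(\eps)K$ & Theorem~\ref{thm:budget}\\
parameter $m$ & $K$ & exact in time $(nK)^{O(m)}$ & Theorem~\ref{thm:exact}\\
$m=\infty$ & $K$ & no PTAS unless $\mathrm P=\mathrm{NP}$; ratio $2/3+\eps$ NP-hard under the UGC & Theorem~\ref{thm:hard}\\
\hline
\end{tabular}
\end{center}
Thus, assuming the UGC and $\mathrm P\ne\mathrm{NP}$, an efficient algorithm that respects the budget loses about a third of the weight in the worst case. Any fixed percentage of additional slots makes the loss arbitrarily small.

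The main result is Theorem~\ref{thm:scheme}. For small $m$ it follows from the exact algorithm. For large $m$ we first show that, once the active slots are fixed, fractional schedules can be rounded almost without loss. We then choose the slots by a dynamic program over a dissection of time.

The natural state of this program is the capacity profile of \cite{AH}, but that profile has $m+1$ entries. Coarsening it directly would cause an error at each of logarithmically many levels. We instead track the expected free capacity in a random experiment, in which a job occupies $g=\Theta_\eps(m)$ units of capacity with probability $1/g$. This profile has constantly many entries and can be computed recursively. A martingale argument bounds its error independently of the number of levels.

Section~\ref{sec:hard} proves the hardness results, and Section~\ref{sec:small} gives the exact algorithm. Section~\ref{sec:round} treats fixed active slots. Section~\ref{sec:scheme} gives the approximation scheme, and Section~\ref{sec:budget} derives the algorithms that respect the budget.

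\section{Hardness with unbounded parallelism}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Consider instances with $m=\infty$, unit weights, and $K$ and $T$ polynomially bounded in $n$. There is no PTAS for these instances unless $\mathrm P=\mathrm{NP}$. Assuming the UGC, it is NP-hard to approximate them within $2/3+\eps$, for every $\eps>0$.
\end{theorem}

Let $H$ be a loopless digraph on $\{1,\dots,\nu\}$ whose arc weights sum to $1$. An arc $(u,v)$ is \emph{forward} for a labeling $f$ if $f(u)<f(v)$. Let $\val_k(H)$ be the maximum forward weight of a labeling with values in $\{1,\dots,k\}$. We use the following consequence of the reduction in \cite{GHMRC}. The main theorem there is phrased for unrestricted orderings; the consequence for constantly many labels is noted in \cite[Section~1.1]{KPPS}.

\begin{fact}\label{fact:ug}
Assume the UGC. For every $\eps>0$ and every sufficiently large constant $k$, it is NP-hard to distinguish $\val_k(H)\ge1-\eps$ from $\val_k(H)\le1/2+\eps$.
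\end{fact}

We also use labelings with values in $\{-1,\dots,k+1\}$. The \emph{score} of such a labeling is its forward weight plus half the weight of the arcs with both ends labeled $k+1$. Let $\val_k^+(H)$ be the maximum score.

For $m=\infty$, a job is a difference constraint between two prefix counts of active slots. We encode labels as offsets of these counts from prescribed values. Since windows point forward in time, we use several layers of copies of $H$. A schedule could cheat by increasing the offsets from layer to layer. Cap jobs will penalize offsets that end too high, and interleaved copies at different scales will make it useless to start too low.

Fix $k$ and $\eps$. Choose a constant $h$ with $4/2^h+\sqrt{(k+3)/h}\le\eps$, and put
\[
R=2^h,\qquad \Lambda=3^R,\qquad M=\nu+k+1,\qquad K=M^{2\Lambda}.
\]
A \emph{point} is a triple $P=(a,t,v)$ of a \emph{tier} $a\in\{1,\dots,\Lambda\}$, a \emph{layer} $t\in\{0,\dots,R-1\}$ and a vertex $v$. Its \emph{base} is $b(P)=vM^{a+3^t}$. Points with equal base form a \emph{column}. They have the same vertex, the same value of $a+3^t$, and distinct tiers. Each vertex has fewer than $2\Lambda$ columns.

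Sort the points by base, and within a column by increasing tier. Place the $i$-th point immediately after slot $iK$, and end the horizon $K$ slots after the last point. Given a schedule, let $x(P)$ be the number of active slots before $P$, and call $o(P)=x(P)-b(P)$ the \emph{offset} of $P$.

Draw two layers $t<t'$ as follows. Choose a length uniformly from $\{2,4,\dots,2^h\}$, and a uniformly random dyadic interval $Q\subseteq\{0,\dots,R-1\}$ of that length. Then choose $t$ and $t'$ independently and uniformly from the left and right halves of $Q$. Let $\rho(t,t')$ be the resulting distribution. Note that $t'$ takes each value with probability at most $2/R$. Let $\pi(v)$ be half the weight of the arcs incident to $v$. We create two types of jobs.
\begin{itemize}
\item For each point $P=(a,t,v)$, a \emph{cap job} has as its window all slots after $P$. Its processing time is $K-b(P)-kM^a$ and its weight is $\pi(v)/(2\Lambda R)$.
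\item For each tier $a$, layers $t<t'$ and arc $(u,v)$, an \emph{arc job} has as its window the slots between its \emph{tail} $P=(a,t,u)$ and its \emph{head} $P'=(a,t',v)$. Its processing time is $b(P')-b(P)+M^a$ and its weight is $w(u,v)\rho(t,t')/\Lambda$.
\end{itemize}
The cap jobs have total weight $1/2$, and the arc jobs have total weight $1$. An arc job can be completed if and only if $o(P')\ge o(P)+M^a$. A cap job requires $o(P)\le kM^a$, and this suffices when exactly $K$ slots are active.

\begin{lemma}\label{lem:reduction}
The instance satisfies $1/2+\val_k(H)\le\OPT\le1/2+\val^+_k(H)+\eps$.
\end{lemma}
\begin{proof}
Given a labeling $f$ with values in $\{1,\dots,k\}$, prescribe $o(a,t,v)=f(v)M^a$. These offsets increase within a column. They are smaller than $M^{a+3^t}$, and hence smaller than the distance to the next base. The prescribed counts $x(P)$ are therefore nondecreasing and at most $K$, so some set of exactly $K$ slots realizes them. This completes all cap jobs and all arc jobs of forward arcs, which proves the lower bound.

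For the upper bound, fix a schedule. Give each point $P$ of tier $a$ the label $\lceil o(P)/M^a\rceil$, truncated to the range $\{-1,\dots,k+1\}$. Let $Z$ be the weight of the cap jobs of points labeled $k+1$. None of these jobs is completed. Every completed arc job of tier $a$ satisfies at least one of the following conditions:
\begin{enumerate}
\item[(i)] its head has a larger label than its tail;
\item[(ii)] its head and tail both have label $k+1$;
\item[(iii)] its head has offset at most $-M^a$.
\end{enumerate}

We first bound the weight in case (iii). Call a point $(a,t',v)$ with $t'\ge1$ \emph{critical} if
\[
-M^{a+3^{t'-1}+1}<o(a,t',v)\le-M^a .
\]
The head $P'$ in case (iii) is critical, since its tail $P$ satisfies $o(P')>o(P)\ge-b(P)$. Suppose that a column contains two critical points $(a,t',v)$ and $(a'',t'',v)$ with $a<a''$. Then $t''<t'$, so $a''-a=3^{t'}-3^{t''}\ge3^{t'-1}+1$. Prefix counts are monotone, and therefore
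\[
o(a,t',v)\le o(a'',t'',v)\le-M^{a''}\le-M^{a+3^{t'-1}+1},
\]
a contradiction. Thus each vertex $v$ has at most $2\Lambda$ critical points. The arc jobs with a given head $(a,t',v)$ weigh at most $2/(\Lambda R)$ times the weight entering $v$. Case (iii) therefore contributes at most $4/R$.

For the other cases, fix a tier $a$. For a dyadic interval $Q$, let $\xi^v_Q$ be the distribution of the label of $(a,t,v)$ for uniform $t\in Q$. It is the average of the distributions for the two halves of $Q$. Let $Q'$ denote the left half. When the length of the intervals is halved, the mean of $\|\xi_Q^v\|_2^2$ increases by the mean of $\|\xi^v_{Q'}-\xi^v_Q\|_2^2$. These $h$ increments sum to at most $1$. For the random interval $Q$ defining $\rho$, the Cauchy--Schwarz inequality gives
\[
\E\,\|\xi^v_{Q'}-\xi^v_Q\|_1\le\sqrt{(k+3)/h},
\]
and the same holds for the right half.

Define a random labeling $f$ of $H$ by drawing $Q$ and then drawing each $f(v)$ independently from $\xi^v_Q$. For every arc $(u,v)$, the pair $(f(u),f(v))$ is within total variation distance $\sqrt{(k+3)/h}$ of the pair of labels of $(a,t,u)$ and $(a,t',v)$, where $(t,t')\sim\rho$. The arcs with both ends in $f^{-1}(k+1)$ weigh at most $\pi(f^{-1}(k+1))$. These arcs and the forward arcs thus weigh at most $\val_k^+(H)+\frac12\pi(f^{-1}(k+1))$ together. Averaged over $f$ and $a$, the second term equals $Z$.

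The schedule therefore has weight at most $(1/2-Z)+4/R+\sqrt{(k+3)/h}+\val_k^+(H)+Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For fixed $k$ and $\eps$, the reduction takes polynomial time, and $K$ and $T$ are polynomially bounded. Since $m=\infty$, we may round the weights down to multiples of $\eps/n$ and replace each job by copies of equal weight. This changes the optimum by at most $\eps$, so it suffices to treat weighted instances.

For the first claim we use Karp's construction \cite{Karp}. Let $G$ be a cubic graph with $N$ vertices and vertex cover number $\tau\ge N/2$. Create an arc $(v_0,v_1)$ for each vertex $v$, and arcs $(u_1,v_0)$ and $(v_1,u_0)$ for each edge $uv$. Give all arcs weight $1/(4N)$. In a feedback arc set, any arc entering $v_0$ can be replaced by $(v_0,v_1)$, and the resulting arcs correspond to a vertex cover. So every linear order has forward weight at most $1-\tau/(4N)$. Breaking ties at random shows that $\val_4^+(H)$ obeys the same bound.

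Conversely, label $(v_0,v_1)$ by $(4,1)$ if $v$ lies in a minimum vertex cover, and by $(2,3)$ otherwise. This gives $\val_4(H)\ge1-\tau/(4N)$. By Lemma~\ref{lem:reduction}, a PTAS would approximate $\tau$ within every constant factor greater than $1$. This is impossible unless $\mathrm P=\mathrm{NP}$ \cite{AK}.

For the second claim we show that $\val_k^+(H)\le\val_k(H)+3/\sqrt k$ for $k\ge4$. Take a labeling of maximum score, and split label $k+1$ randomly into $s=\lceil\sqrt k\rceil$ labels. The expected forward weight is at least the score minus $1/(2s)$. Now merge the cheapest pair of adjacent labels $s+2$ times, each time losing at most $1/k$. This leaves $k$ labels and proves the inequality. The two cases of Fact~\ref{fact:ug} thus give $\OPT\ge3/2-\eps$ and $\OPT\le1+2\eps+3/\sqrt k$. The ratio of these bounds can be made arbitrarily close to $2/3$.
\end{proof}

\section{General intervals with parameterized \texorpdfstring{$m$}{m}}\label{sec:small}
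The approximation scheme needs an exact algorithm for constant $m$. We show that the running time obtained in \cite{AH} for proper windows is achievable for all windows.

Index the jobs by nondecreasing deadline, and let $J(t)$ be the set of jobs in slot $t$. Add two empty slots $0$ and $T+1$. In this section, $(s,e)$ denotes the slots strictly between $s$ and $e$.

\begin{definition}[Canonical schedule]
Job $i$ \emph{waits} at $t$ if $r_i\le t$, $i\notin J(t)$, and $i$ runs after $t$. A schedule is \emph{canonical} if, whenever $i<j$, $i$ waits at $t$ and $j\in J(t)$, every later slot containing $i$ also contains $j$. A slot is \emph{$k$-clear} if no job $i\le k$ waits at it.
\end{definition}

\begin{lemma}\label{lem:canonical}
Some optimal schedule is canonical. In a canonical schedule, if $e$ is $k$-clear and no slot of $(s,e)$ is $k$-clear, then every job $j>k$ that runs in $(s,e)$ belongs to $J(e)$.
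\end{lemma}
\begin{proof}
Choose an optimal schedule maximizing $\sum_t\sum_{j\in J(t)}jt$. Suppose that jobs $i<j$ and slots $t<t'$ violate the definition. Move $i$ from $t'$ to $t$, and $j$ from $t$ to $t'$. This is feasible because $r_i\le t$ and $t'\le d_i\le d_j$. It preserves all loads and increases the sum by $(j-i)(t'-t)$, a contradiction.

For the second statement, let $j>k$ run at $t\in(s,e)$. Some job $i\le k$ waits at $t$. Since $i$ does not wait at $e$, its next slot $t'$ satisfies $t'\le e$. The schedule is canonical, so $j\in J(t')$. Repeating this argument leads to $e$.
\end{proof}

A state of the dynamic program is a tuple $(k,s,e,D,a,b)$. Here $0\le k\le n$, $0\le s<e\le T+1$ and $0\le b\le K$. The set $D$ contains at most $3m+1$ jobs, and $a\in\{0,\dots,K\}^D$. A job $j$ is \emph{eligible} if $j\le k$ and $r_j\in(s,e)$. The state asks for a schedule of $(s,e)$ with at most $b$ active slots that gives each $j\in D$ exactly $a_j$ slots of its window. It collects the weight of completed eligible jobs outside $D$.

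Define $\DP(k,s,e,D,a,b)$ as the maximum over the following options, or $-\infty$ if none applies.
\begin{itemize}
\item \emph{Stop.} If $e=s+1$ and $a=0$, take the value $0$.
\item \emph{Accept.} If $|D|\le3m$, add an eligible job $j\notin D$ to $D$ with $a_j=p_j$. Take $w_j$ plus the value of the new state.
\item \emph{Forget.} Remove from $D$ an ineligible job $j$ with $a_j=0$, and take the value of the new state.
\item \emph{Lower.} If $k\ge1$, take $\DP(k-1,s,e,D,a,b)$.
\item \emph{Split.} Choose $t\in(s,e)$ and a set $X\subseteq D$ of at most $m$ jobs whose windows contain $t$. Choose nonnegative decompositions $a=a'+\mathbf 1_X+a''$ and $b=b'+\min\{1,|X|\}+b''$. Take $\DP(k,s,t,D,a',b')+\DP(k,t,e,D,a'',b'')$.
\end{itemize}
The recursion is acyclic. Each step lexicographically decreases the tuple formed by $k$, $e-s$, the number of eligible jobs outside $D$, and $|D|$.

\begin{theorem}\label{thm:exact}
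An optimal schedule for general windows can be computed in time $(nK)^{O(m)}$.
\end{theorem}
\begin{proof}
There are $(nK)^{O(m)}$ states and transitions. By induction, every finite value is attained by a schedule of the kind requested by its state. No job is counted twice, because a forgotten job is ineligible and the two sides of a split have disjoint sets of eligible jobs. It remains to show that $\DP(n,0,T+1,\emptyset,0,K)\ge\OPT$.

Fix an optimal canonical schedule. Call $(k,s,e)$ \emph{admissible} if $s$ and $e$ are $k$-clear and at most one job $j>k$ outside $J(e)$ runs in $(s,e)$. For such a triple put
\[
D(k,s,e)=J(s)\cup J(e)\cup\{j>k: j\text{ runs in }(s,e)\}.
\]
This set has at most $2m+1$ elements. Let $S(k,s,e)$ be the set of completed eligible jobs outside it. Since $e$ is $k$-clear, these jobs run entirely in $(s,e)$. Since $s$ is $k$-clear, every job that runs in $(s,e)$ lies in $D(k,s,e)\cup S(k,s,e)$.

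Write $D$ and $S$ for these two sets. Let $a$ record the processing of $D$ in $(s,e)$, and let $b$ be at least the number of active slots there. We prove $\DP(k,s,e,D,a,b)\ge w(S)$ by induction on $(k,e-s)$. The admissible triple $(n,0,T+1)$ then gives the theorem. The case $e=s+1$ is immediate.

Suppose that $(s,e)$ contains a $k$-clear slot, and let $t$ be the first one. Accept the jobs of $J(t)\setminus D\subseteq S$, and split at $t$ as the schedule does. The triple $(k,s,t)$ is admissible by Lemma~\ref{lem:canonical}, and $(k,t,e)$ inherits admissibility. To reach the sets $D(k,s,t)$ and $D(k,t,e)$, we must forget the surplus jobs on each side. This is possible in all three cases:
\begin{itemize}
\item A surplus job $j>k$ is ineligible and, by definition, does not run on that side.
\item A surplus job $j\le k$ on the left lies in $J(e)\setminus J(t)$. As $t$ is $k$-clear, $r_j>t$.
\item A surplus job $j\le k$ on the right lies in $J(s)\setminus J(t)$. So $r_j\le s$, and $j$ does not run after $t$.
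\end{itemize}
No job of $S\setminus J(t)$ is released at $t$, since it would wait there. Hence $S\setminus J(t)\subseteq S(k,s,t)\cup S(k,t,e)$, and induction applies.

Otherwise $(s,e)$ is nonempty and contains no $k$-clear slot. Then $k\ge1$, and $D=J(s)\cup J(e)$ by Lemma~\ref{lem:canonical}. Accept job $k$ if it lies in $S$, and then lower $k$. The triple $(k-1,s,e)$ is admissible, with job $k$ as the only possible exception. The current set is $D(k-1,s,e)$, and $S\setminus\{k\}=S(k-1,s,e)$. Induction applies again.
\end{proof}

\section{Fixed active slots with large \texorpdfstring{$m$}{m}}\label{sec:round}
From now on, $\eta\le1/20$ is a positive constant such that $1/\eta$ is an integer. An \emph{interval of} a set $A$ of slots is a set of consecutive elements of $A$.

A \emph{task} $(V,p)$ consists of a set $V$ of slots and a real size $p\ge0$. Its \emph{laxity} is $\lambda=|V|-p$. Tasks $(V_i,p_i)$ \emph{fit} capacities $(c_t)$ if there are rates $u_{it}\in[0,1]$, for $t\in V_i$, with $\sum_tu_{it}=p_i$ and $\sum_iu_{it}\le c_t$. By the max-flow min-cut theorem, each of the following conditions is equivalent to fitting:
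\begin{align}
\sum_i(|V_i\cap X|-\lambda_i)^+&\le\sum_{t\in X}c_t&&\text{for every set $X$ of slots},\label{eq:slots}\\
\sum_{i\in P}p_i&\le\sum_t\min\{c_t,H_t(P)\}&&\text{for every set $P$ of tasks}.\label{eq:tasks}
\end{align}
Here $H_t(P)=|\{i\in P:t\in V_i\}|$. If all sizes and capacities are multiples of $1/N$ for an integer $N$, the rates can also be chosen as multiples of $1/N$. In particular, integer data give a schedule.

The first lemma adds a few elements to a set so that every interval grows proportionally or becomes full.

\begin{lemma}[Padding]\label{lem:pad}
Let $U$ be a finite ordered set and $X\subseteq U$. There is a set $X^+$ with $X\subseteq X^+\subseteq U$ and $|X^+|\le(1+2\eta)|X|$ such that every interval $I\not\subseteq X^+$ of $U$ satisfies
\[
|X^+\cap I|\ge|X\cap I|+\lfloor\eta|X\cap I|\rfloor .
\]
\end{lemma}
\begin{proof}
Mark every $(1/\eta)$-th element of $X$, and process the marks one by one. For each mark, add the nearest missing element on its left and the nearest missing element on its right, where these exist. This adds at most $2\eta|X|$ elements. If $I\not\subseteq X^+$, then $I$ has a missing element throughout the process. So each mark in $I$ adds an element of $I$, and there are at least $\lfloor\eta|X\cap I|\rfloor$ such marks.
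\end{proof}

\begin{lemma}[Perturbation]\label{lem:perturb}
Suppose that tasks $(V_i,p_i)$ fit the uniform capacity $\mu$, where each $V_i$ is an interval of $A$. Let $(V_i',p_i')$ be tasks with
\[
V_i'\subseteq V_i,\qquad p_i'\le(1+\eta)p_i,\qquad \lambda_i\le(1+\eta)\lambda_i' .
\]
Then the tasks $(V_i',p_i')$ fit capacity $(1+4\eta)\mu$.
\end{lemma}
\begin{proof}
Fix $X\subseteq A$. Divide each slot of $A$ into $1/\eta$ subslots of measure $\eta$, and let $|\cdot|$ denote measure. Inequality \eqref{eq:slots} for the original tasks also holds for any set $Y$ of subslots, since task $i$ does at least $p_i-|V_i\setminus Y|$ work in $Y$.

Apply Lemma~\ref{lem:pad} to the subslots of $X$. The number of subslots of $V_i\cap X$ is a multiple of $1/\eta$. So either $V_i\subseteq X^+$ or $|V_i\cap X^+|\ge(1+\eta)|V_i\cap X|$. In the first case,
\[
|V_i'\cap X|-\lambda_i'\le p_i'\le(1+\eta)p_i=(1+\eta)(|V_i\cap X^+|-\lambda_i).
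\]
In the second case, $(1+\eta)(|V_i'\cap X|-\lambda_i')\le|V_i\cap X^+|-\lambda_i$. Summing positive parts gives
\[
\sum_i(|V_i'\cap X|-\lambda_i')^+\le(1+\eta)\mu|X^+|\le(1+\eta)(1+2\eta)\mu|X|\le(1+4\eta)\mu|X|.\qedhere
\]
\end{proof}

A \emph{fractional schedule} on $A$ with capacity $\mu$ consists of numbers $z_j\in[0,1]$ and $y_{jt}\in[0,z_j]$, for $t\in A\cap W_j$, with
\[
\sum_ty_{jt}=p_jz_j\quad\text{for all }j,\qquad \sum_jy_{jt}\le\mu\quad\text{for all }t.
\]
Let $\LP(A,\mu)$ be the maximum of its weight $\sum_jw_jz_j$. Scaling shows that $\LP(A,\alpha\mu)\ge\alpha\LP(A,\mu)$ for $\alpha\le1$.

We round fractional schedules by sampling the jobs. This overloads few slots, but a job of small laxity may be unable to give up any of them. We therefore distinguish the slots that a job can afford to lose from those that it cannot.

\begin{lemma}[Rounding]\label{lem:round}
Let $m\ge2\eta^{-5}$. Given $A$, one can compute in deterministic polynomial time a schedule that uses only slots of $A$ and has weight at least $(1-13\eta)\LP(A,m)$.
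\end{lemma}
\begin{proof}
Put $\mu=m/(1+10\eta)\ge\eta^{-5}$ and $\mu'=(1+5\eta)\mu$. Compute an optimal fractional schedule with capacity $\mu$. Choose a prime $N\in[n/\eta,2n/\eta]$, and scale each job down so that $z_j$ is the next lower multiple of $1/N$. A job with $z_j>0$ is feasible on its own, so this loses at most $\eta\LP(A,\mu)$. Ignore the jobs with $z_j=0$.

Sample a set $S$ of jobs with $\Pr[j\in S]=z_j$, three-wise independently, using a random polynomial of degree at most two modulo $N$. The algorithm tries all $N^3$ outcomes, so it suffices to bound an expectation.

Write $V_j=A\cap W_j$, $\ell_j=|V_j|$, $\lambda_j=\ell_j-p_j$ and $u_{jt}=y_{jt}/z_j$. In this proof all intervals are intervals of $A$. A slot $t\in V_j$ is \emph{hard} for $j$ if every interval $I$ with $t\in I\subseteq V_j$ satisfies $\sum_{s\in I}u_{js}\ge(1-\eta)|I|$. Otherwise it is \emph{soft} for $j$.

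The soft slots are covered by intervals $I$ with $\sum_{s\in I}(1-u_{js})>\eta|I|$. A minimal subcover contains each slot at most twice, so there are at most $2\lambda_j/\eta$ soft slots. Consequently
\begin{equation}\label{eq:soft}
\sum_{t\text{ soft for }j}u_{jt}\le\frac2\eta\min\{p_j,\lambda_j\}.
\end{equation}

A slot $t$ is \emph{crowded} if $\sum_{i\in S}u_{it}>\mu'$. Let $L_j$ be the sum of $u_{jt}$ over the crowded slots that are soft for $j$. Order the jobs by nonincreasing $\ell_j$. Discard $j\in S$ if one of the following holds:
\begin{enumerate}
\item[(a)] $L_j>\frac\eta2\min\{p_j,\lambda_j\}$;
\item[(b)] some slot of $V_j$ is hard for more than $\mu'-1$ jobs of $S$ that precede $j$.
\end{enumerate}

We first show that the remaining jobs can be scheduled. Run each at its rates $u_{jt}$, except that it skips its crowded soft slots. A slot that is not crowded has load at most $\mu'$. A crowded slot is hard for every job still using it. The last of these jobs does not satisfy (b), so there are at most $\mu'$ of them. Hence the tasks $(V_j,p_j-L_j)$ fit capacity $\mu'$. Since (a) fails, $p_j\le(1+\eta)(p_j-L_j)$ and $\lambda_j+L_j\le(1+\eta)\lambda_j$. By Lemma~\ref{lem:perturb}, the tasks $(V_j,p_j)$ fit capacity $(1+4\eta)\mu'\le m$. An integral flow gives the schedule.

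Now condition on $j\in S$. The other jobs are still sampled pairwise independently. Their load on a slot has mean and variance at most $\mu$. By Chebyshev's inequality, the slot is crowded with probability at most $\mu/(5\eta\mu-1)^2\le\eta^3/16$. By \eqref{eq:soft} and Markov's inequality, (a) has probability at most $\eta$. (If $\lambda_j=0$, then $L_j=0$ and (a) never holds.)

For (b), let $P$ be the set of jobs that precede $j$ and have a hard slot in $V_j$. Each $i\in P$ has $\ell_i\ge\ell_j$, so $V_i$ contains an interval of length $\ell_j$ through that hard slot. The rates of $i$ sum to at least $(1-\eta)\ell_j$ on this interval. All these intervals lie in one set of at most $3\ell_j$ slots. Therefore $z(P)\le3\mu/(1-\eta)\le4\mu$.

For each $i\in P$, place mass $z_i$ on both boundaries of $V_i$. Scan the boundaries between consecutive slots of $V_j$, and cut whenever the mass seen since the last cut exceeds $\eta\mu$. This divides $V_j$ into at most $9/\eta$ segments, each with mass at most $\eta\mu$ on its interior boundaries.

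Consider the jobs of $P$ with a hard slot in a given segment $I$. Those with $I\not\subseteq V_i$ have total $z$-value at most $\eta\mu$. The rates of each other job sum to at least $(1-\eta)|I|$ on $I$, so these jobs have total $z$-value at most $\mu/(1-\eta)$. The number of sampled jobs of both kinds thus has mean and variance at most $(1+3\eta)\mu$. It exceeds $\mu'-1$ with probability at most $2\mu/(\eta\mu)^2\le2\eta^3$. By a union bound over the segments, (b) has probability at most $18\eta^2\le\eta$.

The expected weight of the remaining jobs is at least $(1-2\eta)(1-\eta)\LP(A,\mu)\ge(1-13\eta)\LP(A,m)$.
\end{proof}

\section{An approximation scheme with an augmented budget}\label{sec:scheme}
Assume that $m\ge2\eta^{-5}$. By Lemma~\ref{lem:round}, it suffices to find a set $A$ of slightly more than $K$ slots for which $\LP(A,m)$ is nearly $\OPT$ or larger. We use the constants
\[
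\theta=\eta^3,\qquad B=\theta^{-2/\eta},\qquad \beta=\frac{\theta}{1+\theta},\qquad\gamma=\frac{\beta\theta}{2},
\]
and the integers
\[
\Delta=\lceil\eta m\rceil,\qquad \mu=\lceil(1+4\eta)m\rceil+1+\Delta,\qquad g=\lfloor\theta\eta m\rfloor,\qquad q=\lceil\mu/g\rceil .
\]
Then $1/\beta$ and $1/\gamma$ are integers, $\mu\le(1+6\eta)m$ and $1\le g\le\theta\Delta$. Most importantly, $q=O(\eta^{-4})$ is bounded independently of $m$.

\begin{definition}[Layout]
A \emph{layout} is a rooted tree of time intervals whose root is the inner node $\{1,\dots,T\}$. The children of an inner node partition it into at most $2B+1$ intervals. Each child is an \emph{open leaf}, a \emph{closed leaf}, or an inner node that is a proper subinterval of its parent. The active set $A$ of the layout is the union of its open leaves.
\end{definition}

Let $I$ be an inner node and $W_j\subseteq I$. Job $j$ is \emph{local} at $I$ if $W_j$ meets no inner child of $I$. It is \emph{spanning} at $I$ if $W_j$ meets an inner child without being contained in it. Every job is local or spanning at exactly one inner node. Local jobs will be handled by linear programs, and spanning jobs will be cut into pieces with laminar windows.

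\begin{definition}[Plan]
A \emph{plan} consists of a layout and the following data for every inner node $I$.
\begin{enumerate}
\item A fractional schedule $(z,y)$ of the jobs local at $I$ on the open leaves among the children of $I$. Each slot $t$ of these leaves has a reserved capacity $c_t\ge0$ with $c_t+\sum_jy_{jt}\le\mu$.
\item For each of these open leaves $C$, an integer vector $\Phi_C$ indexed by $h\in\{0,\dots,q\}$ with
\begin{equation}\label{eq:leaf}
0\le\Phi_C(h)\le\sum_{t\in C}\min\{c_t,gh\}.
\end{equation}
\item A set of accepted jobs spanning at $I$. Each has a decomposition $p_j=\sum_Cx_{jC}$ into nonnegative multiples of $\beta$, where $C$ ranges over the children of $I$ contained in $W_j$.
\end{enumerate}
If $x_{jC}>0$, the task $(A\cap C,x_{jC})$ is a \emph{piece} attached to $C$. The \emph{value} of the plan is the weight of its fractional schedules plus the weight of its accepted spanning jobs.
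\end{definition}

We need a compact certificate that the pieces fit the reserved capacities. To this end, every node receives a \emph{profile} indexed by $\{0,\dots,q\}$. An open leaf $C$ has profile $\Phi_C$, and a closed leaf has profile $0$. A piece of size $x$ updates a profile $\Phi$ to
\begin{equation}\label{eq:update}
\Phi'(h)=\min\Bigl\{\Phi(h),\ \Bigl\lfloor\bigl(1-\tfrac1g\bigr)\Phi(h)+\tfrac1g\Phi(\min\{h+1,q\})-x\Bigr\rfloor_\gamma\Bigr\},
\end{equation}
where $\lfloor\cdot\rfloor_\gamma$ rounds down to a multiple of $\gamma$. To obtain the profile of an inner node, update the profile of each child by its attached pieces in order of job index, and add the results. The plan is \emph{valid} if $\Phi_{\mathrm{root}}(0)\ge0$.

The profiles describe a game in which an adversary looks for a violation of \eqref{eq:tasks}. A counter starts at $0$ at the root, and each inner node passes a separate copy of it to each child. On the way to a child, the adversary meets the attached pieces in reverse order. It selects or skips each piece, depending on the current counter. Each selected piece increases that counter by one with probability $1/g$, using a fresh coin.

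Let $P$ be the random set of selected pieces and $x(P)$ their total size. For $t\in A$, let $Y_t$ be the counter that reaches the leaf containing $t$. For $\zeta\ge0$ define
\[
\Psi_\zeta=\min_{\text{strategies}}\E\Bigl[\sum_{t\in A}\min\{c_t,gY_t\}-x(P)-\zeta|P|\Bigr].
\]

\begin{lemma}\label{lem:game}
Every plan satisfies $\Phi_{\mathrm{root}}(0)\le\Psi_0$. If all upper bounds in \eqref{eq:leaf} are tight, then $\Phi_{\mathrm{root}}(0)\ge\Psi_\gamma$.
\end{lemma}
\begin{proof}
Compute $\Psi_\zeta$ by backward induction, as a function of the current counter $h$. At an open leaf, the value is the upper bound in \eqref{eq:leaf}. It is constant for $h\ge q$, because $c_t\le\mu\le gq$. Values of different children add. At a piece, the value obeys \eqref{eq:update} without rounding and with $x+\zeta$ in place of $x$. The rounded expression in \eqref{eq:update} lies between the expressions for $\zeta=\gamma$ and $\zeta=0$. All operations are monotone, so both inequalities follow.
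\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
A valid plan has value at most $\LP(A,\mu)$.
\end{lemma}
\begin{proof}
Let the adversary select a fixed set $P$ of pieces. Then $\E[gY_t]=H_t(P)$. Lemma~\ref{lem:game} and Jensen's inequality give
\[
0\le\Psi_0\le\sum_{t\in A}\min\{c_t,H_t(P)\}-x(P).
\]
By \eqref{eq:tasks}, the pieces fit the capacities $(c_t)$. The pieces of one job use disjoint subsets of its window. Together with the local jobs, they therefore form a fractional schedule with capacity $\mu$.
\end{proof}

The next lemma is an approximate converse. Its error does not depend on the depth of the tree, because a slot stops contributing to the variance once its capacity is exhausted.

\begin{lemma}\label{lem:martingale}
Suppose that the pieces of a plan, with their sizes multiplied by $1+\theta$, fit integer capacities $(b_t)$. If $c_t=b_t+\Delta$ for all $t\in A$ and all upper bounds in \eqref{eq:leaf} are tight, then the plan is valid.
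\end{lemma}
\begin{proof}
Fix a strategy and a slot $t\in A$. On the path from the root to $t$, count only the first $b_t$ selected pieces. Their number is $H=\min\{b_t,H_t(P)\}$. Let $Y\le Y_t$ be the number of counted pieces that increase the counter.

Whether a piece is counted is known before its coin is tossed. Hence $gY-H$ is a sum of martingale differences. A counted piece contributes conditional variance $g-1$, and any other piece contributes $0$. It follows that
\[
\E[gY]=\E[H],\qquad \E[(gY-H)^2]\le g\,\E[H].
\]
We have $c_t\ge H+\Delta$, and $(a-\Delta)^+\le a^2/(4\Delta)$ for every real $a$. Therefore
\[
\E\min\{c_t,gY_t\}\ge\E\bigl[gY-(gY-H-\Delta)^+\bigr]\ge\Bigl(1-\frac g{4\Delta}\Bigr)\E[H]\ge\Bigl(1-\frac\theta4\Bigr)\E\min\{b_t,H_t(P)\}.
\]

For every outcome $P$, condition \eqref{eq:tasks} gives $\sum_t\min\{b_t,H_t(P)\}\ge(1+\theta)x(P)$. Every piece has size at least $\beta$, so $\gamma|P|\le\theta x(P)/2$. The expectation defining $\Psi_\gamma$ is thus at least
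\[
\bigl((1-\theta/4)(1+\theta)-1-\theta/2\bigr)\,\E[x(P)]\ge0 .
\]
This holds for every strategy, and Lemma~\ref{lem:game} completes the proof.
\end{proof}

We now construct a good plan from an optimal schedule. This is where the additional slots are used. After padding, a job either has substantial laxity or lies in a completely active region. In the second case it will be local.

\begin{lemma}[Completeness]\label{lem:complete}
There is a valid plan with $|A|\le(1+2\eta)K$ and value at least $(1-2\eta)\OPT$.
\end{lemma}
\begin{proof}
Take an optimal schedule with active set $A^*$ and completed jobs $S^*$. Apply Lemma~\ref{lem:pad} to $A^*\subseteq\{1,\dots,T\}$, and call the result $A=\{a_1<\dots<a_N\}$. For $j\in S^*$ write $V_j=A\cap W_j$, $\ell_j=|V_j|$ and $\lambda_j=\ell_j-p_j$.

\emph{The layout.} Choose $\alpha\in\{1,\dots,1/\eta\}$ uniformly, and put $s_i=\theta^{-2\alpha}B^i$ for $i\ge0$. Let $L\ge1$ be least with $\theta s_L\ge N$, and choose $\sigma\in\{0,\dots,s_L-1\}$ uniformly. For $i<L$, the \emph{level-$i$ intervals} arise by cutting time after every slot $a_\rho$ with $\rho<N$ and $\rho\equiv\sigma\pmod{s_i}$. The only level-$L$ interval is $\{1,\dots,T\}$.

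These partitions are nested. A level-$i$ interval contains at most $s_i$ slots of $A$, and for $i\ge1$ at most $B+1$ intervals of level $i-1$. Divide each level-$0$ interval into the single slots of $A$, which are open leaves, and the maximal intervals avoiding $A$, which are closed leaves. Since $s_0\le B$, this gives at most $2B+1$ children.

Next, turn every topmost non-root node contained in $A$ into an open leaf. Finally, if an inner node has an inner node as its only child, identify the two. The result is a layout with active set $A$ in which no non-root inner node is contained in $A$.

\emph{The jobs.} Call $j\in S^*$ \emph{good} if, for some $i$, its window lies in a level-$i$ interval and either $i=0$ or $s_{i-1}\le\theta\ell_j$. The open ranges $(\theta s_i,s_i/\theta)$ are pairwise disjoint over all choices of $\alpha$ and $i$. So with probability at least $1-\eta$, the number $\ell_j$ avoids all ranges of the chosen $\alpha$. In that case, let $i$ be least with $\ell_j\le\theta s_i$. Then $i\le L$, and $i=0$ or $s_{i-1}\le\theta\ell_j$. The window is cut at level $i$ with probability at most $\ell_j/s_i\le\theta$. Hence $j$ is good with probability at least $1-2\eta$. Fix $\alpha$ and $\sigma$ so that the good jobs weigh at least $(1-2\eta)\OPT$.

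\emph{Spanning jobs have laxity.} Let $j$ be a good spanning job, and let $I$ be a level-$i$ interval witnessing that it is good. If $i=0$, or if $I$ lies in an open leaf, then $j$ would be local. So $i\ge1$ and $I$ is an inner node. As $\ell_j>s_{i-1}$, the window meets several intervals of level $i-1$. Thus $j$ is spanning at $I$, and each child of $I$ contains at most $s_{i-1}\le\theta\ell_j$ slots of $A$.

Let $C$ be an inner child that meets $W_j$. The interval $W_j\cup C$ is not contained in $A$, and it contains at least $p_j$ slots of $A^*$. Lemma~\ref{lem:pad} gives
\[
(1+\eta)p_j-1\le|A\cap(W_j\cup C)|\le(1+\theta)\ell_j .
\]
Since $1\le\theta\ell_j$, we get $(1+\eta)p_j\le(1+2\theta)\ell_j$, and hence $\lambda_j\ge\eta\ell_j/2$.

Let $V_j'$ consist of the slots of $A$ in those children of $I$ that are contained in $W_j$, and put $p_j'=(1+\theta)p_j$. At most two children meet $W_j$ without being contained in it. The new laxity therefore satisfies
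\[
\lambda_j'\ge\lambda_j-3\theta\ell_j\ge(1-6\eta^2)\lambda_j\ge\lambda_j/(1+\eta).
\]

\emph{The plan.} The tasks $(V_j,p_j)$ of the good jobs fit capacity $m$. Replace the task of each spanning job by $(V_j',p_j')$. By Lemma~\ref{lem:perturb}, the resulting tasks fit capacity $\lceil(1+4\eta)m\rceil$. We may choose their rates as multiples of $\theta$.

Schedule the good local jobs at these rates, with $z_j=1$. Accept each good spanning job $j$, and let $x_{jC}$ be its work in child $C$ divided by $1+\theta$. These numbers are multiples of $\beta$ and sum to $p_j$. Let $b_t$ be the load of the spanning jobs in slot $t$, rounded up, and put $c_t=b_t+\Delta$. Then $c_t$ plus the local load is at most $\mu$. Choose the vectors $\Phi_C$ equal to the upper bounds in \eqref{eq:leaf}. The plan is valid by Lemma~\ref{lem:martingale}, and its value is the weight of the good jobs.
\end{proof}

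\begin{lemma}\label{lem:compute}
For fixed $\eta$, a valid plan of maximum value subject to $|A|\le(1+2\eta)K$ can be computed in time polynomial in $n$ and $K$.
\end{lemma}
\begin{proof}
All profile entries are multiples of $\gamma$ and at most $\mu T$. An update by a piece of size $x$ lowers the smallest entry by at most $x+\gamma\le2x$, so all entries are at least $-2nK$. Profiles have constant dimension, and so only polynomially many can occur.

For an interval $I$, consider plans with root $I$ for the jobs whose windows lie in $I$. Let $F(I,N,\Phi)$ be the maximum value of such a plan with $N$ active slots and root profile $\Phi$. We compute these values in order of increasing $|I|$. Enumerate the partition of $I$ into children, the type of each child, and the number of active slots and the profile of each child. There are polynomially many choices. Each choice determines the local and spanning jobs at $I$, and leaves three independent optimizations.
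\begin{enumerate}
\item Each inner child contributes an entry of $F$ that is already known.
\item The best fractional schedule of the local jobs, together with the numbers $c_t$, is found by a linear program. Constraint \eqref{eq:leaf} becomes linear with auxiliary variables bounded by $c_t$ and by $gh$. If the program is infeasible, discard the choice.
\item Process the spanning jobs in index order. For every tuple of current child profiles, store the maximum accepted weight. Each job is rejected, or is accepted with one of at most $(K/\beta+1)^{2B+1}$ decompositions, which updates the tuple by \eqref{eq:update}.
\end{enumerate}
The sum of each final tuple is a root profile $\Phi$, and the three contributions give a candidate for $F(I,N,\Phi)$. The answer is the best entry with $I=\{1,\dots,T\}$, $N\le(1+2\eta)K$ and $\Phi(0)\ge0$.
\end{proof}

\begin{theorem}\label{thm:scheme}
For every fixed $\eps\in(0,1)$, there is a deterministic algorithm that, for general windows and arbitrary $m$, computes a schedule with at most $(1+\eps)K$ active slots and weight at least $(1-\eps)\OPT(K)$. Its running time is polynomial in the input size and the numeric value of $K$.
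\end{theorem}
\begin{proof}
Let $\eta=1/\lceil21/\eps\rceil$. If $m<2\eta^{-5}$, apply Theorem~\ref{thm:exact}. Otherwise compute the plan of Lemma~\ref{lem:compute}, and let $A$ be its active set. Lemmas~\ref{lem:sound} and~\ref{lem:complete} give
\[
\LP(A,m)\ge\frac{\LP(A,\mu)}{1+6\eta}\ge(1-8\eta)\OPT .
\]
Lemma~\ref{lem:round} then yields a schedule on $A$ with capacity $m$ and weight at least $(1-21\eta)\OPT$.
\end{proof}

\section{Approximation within the budget}\label{sec:budget}
To respect the budget, we run the scheme with slightly fewer than $K$ slots. Deleting a few consecutive active slots from an optimal schedule mainly affects jobs whose windows share a slot. As observed in \cite{AH} for $m=\infty$, such jobs can be served by one contiguous block.

\begin{theorem}\label{thm:budget}
For every fixed $\eps\in(0,1)$, there is a deterministic $(1/2-\eps)$-approximation for general windows and arbitrary $m$ that uses at most $K$ active slots. Its running time is polynomial in the input size and the numeric value of $K$. There is a constant $\delta=\Theta(\eps^2)$ such that the ratio is $1-\eps$ whenever $p_j\le\delta K$ for all jobs.
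\end{theorem}
\begin{proof}
Let $\eta=1/\lceil21/\eps\rceil$, $\delta=\eta^2/8$ and $s=\lceil\delta K\rceil$. If $m<2\eta^{-5}$, apply Theorem~\ref{thm:exact}. If $m\ge2\eta^{-5}$ and $T\le K$, apply Lemma~\ref{lem:round} to all slots. Otherwise return the better of two schedules.
\begin{enumerate}
\item The schedule of Theorem~\ref{thm:scheme} for budget $K-s$ and accuracy $\delta$. It uses at most $(1+\delta)(K-s)\le K$ slots.
\item The best schedule obtained by applying Lemma~\ref{lem:round} to a block of $K$ consecutive slots.
\end{enumerate}
Take an optimal schedule, and extend its active set to $A^*=\{a_1<\dots<a_K\}$. For each completed job let $V_j=A^*\cap W_j$. Form $\lfloor K/s\rfloor$ disjoint groups of $s$ consecutive elements of $A^*$, and let $G$ be a uniformly random group. If $K<1/\delta$, then $s=1$. Otherwise $s\le2\delta K$, and there are at least $1/(2\delta)$ groups.

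At most two groups meet $V_j$ without being contained in it, and none does if $s=1$. So this happens to $G$ with probability at most $4\delta\le\eta$. Let $S_0$ be the completed jobs with $G\cap V_j=\emptyset$, and $S_1$ those with $G\subseteq V_j$. For some $G$ we have $w(S_0)+w(S_1)\ge(1-\eta)\OPT$.

The jobs of $S_0$ use at most $K-s$ slots, so the first schedule has weight at least $(1-\delta)w(S_0)$. All windows of $S_1$ contain a common slot $a_\rho\in G$. For every $i$, move the jobs of $S_1$ from slot $a_i$ to slot $a_\rho+i-\rho$. This slot lies between $a_i$ and $a_\rho$, and hence in their windows. Thus $S_1$ can be scheduled in $K$ consecutive slots, and the second schedule has weight at least $(1-13\eta)w(S_1)$. The better schedule has weight at least $(1-14\eta)\OPT/2$.

Now suppose that $p_j\le\delta K$ for all $j$. Then $K\ge1/\delta$. A job with $|V_j|\le\eta K$ meets at most $\eta K/s+2$ groups, so it meets $G$ with probability at most $2\eta+4\delta\le3\eta$. Choose $G$ so that the jobs of this kind meeting $G$ weigh at most $3\eta\OPT$, and discard them.

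Every remaining job that meets $G$ has laxity $\lambda_j\ge(\eta-\delta)K\ge\eta K/2$. Deleting $G$ reduces this laxity by at most $s\le\eta^2K/4\le\eta\lambda_j/2$. By Lemma~\ref{lem:perturb}, the tasks $(V_j\setminus G,p_j)$ of the remaining jobs fit capacity $(1+4\eta)m$. Hence $\LP(A^*\setminus G,m)\ge(1-7\eta)\OPT$. Lemma~\ref{lem:round} gives $\OPT(K-s)\ge(1-20\eta)\OPT$, so the first schedule has weight at least $(1-21\eta)\OPT$.
\end{proof}

\section{Conclusion and Future Work}
For general windows and every capacity, weighted throughput with an active-time budget has a pseudo-polynomial approximation scheme once the budget may be exceeded by a factor $1+\eps$. With the exact budget, the threshold for pseudo-polynomial approximation is at least $1/2$. Assuming the UGC and $\mathrm P\ne\mathrm{NP}$, it is at most $2/3$.

We do not determine this threshold, nor whether it is the same for finite and unbounded capacity. We also leave open whether the same guarantees can be obtained in time polynomial in $\log K$. Finally, the exponent of our running time grows quickly with $1/\eps$, and a more efficient scheme would be desirable.

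\end{document}
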